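# The number of solutions of linear complementarity problems with the P-property over the Jordan spin algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal K$ be the Lorentz cone in $\mathbb R^n$, $n\ge 3$. If a matrix $M$ has the P-property on $\mathcal K$, the associated linear complementarity problems may have more than one solution. We determine how many. For every vector $q$ there are at most $2n-1$ solutions when $n$ is odd, and at most $2n-3$ when $n$ is even. In every dimension the bound is attained by a positive stable **Z**-matrix on $\mathcal K$. We also show that the P-property forces all solution sets to be finite in a Euclidean Jordan algebra $V$ if and only if $V$ is a product of copies of $\mathbb R$ and at most one Jordan spin algebra.

*MSC:* 90C33, 17C55

*Keywords:* Jordan spin algebra, P-property, **Z**-transformations, number of solutions

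## 1. Introduction

Let $n\ge3$, and split a vector of $\mathbb R^n$ as $x=(x_0,\bar x)$ with $x_0\in\mathbb R$. The product
$$x\circ y:=(x^Ty,\ x_0\bar y+y_0\bar x)$$
makes $\mathbb R^n$ into the *Jordan spin algebra*, whose squares form the Lorentz cone $\mathcal K=\{x:x_0\ge\|\bar x\|\}$. For a real $n\times n$ matrix $M$ and $q\in\mathbb R^n$, the problem SOLCP$(M,q)$ asks for a vector $x$ with
$$x\in\mathcal K,\qquad y:=Mx+q\in\mathcal K,\qquad x^Ty=0 .$$
We denote its solution set by SOL$(M,q)$.

**Definition 1.** The matrix $M$ has the *GUS-property* if SOL$(M,q)$ is a singleton for every $q$. It has the *P-property* on $\mathcal K$ if $x=0$ is the only vector such that $x$ and $Mx$ operator commute and $x\circ Mx\in-\mathcal K$.

For the nonnegative orthant the corresponding two properties coincide [2]. Gowda, Sznajder and Tao [5] introduced the P-property in Euclidean Jordan algebras, where it is necessary for GUS but not sufficient. On $\mathcal K$, the GUS-property was characterized by Yang and Yuan [9]. Building on their work, Balaji [1, Theorem 3] proved that $M$ has the GUS-property exactly when it has the P-property and
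$$x^TMx\ge0\quad\text{and}\quad x^TM^{-1}x\ge0\qquad\text{for all }x\in\partial\mathcal K. \tag{1}$$
He deduced that a **Z**-matrix on $\mathcal K$ has the GUS-property exactly when it is positive stable and satisfies the first inequality in (1).

We ask what remains of uniqueness when (1) is dropped. *Does the P-property alone make the solution set finite, and if so, how large can this set be?*

For the orthant, Murty [8] showed that all solution sets are finite exactly when no principal minor vanishes. For non-polyhedral cones, finiteness was studied in connection with nondegeneracy by Gowda and Song [4] and by Malik and Mohan [7]. We know of no earlier answer to the question above. Put
$$\nu(n):=\begin{cases}2n-1,& n\text{ odd},\\ 2n-3,& n\text{ even}.\end{cases}$$
We prove the following.

- If $M$ has the P-property on $\mathcal K$, then $|\mathrm{SOL}(M,q)|\le\nu(n)$ for every $q$ (Theorem 2).
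- For every $n\ge3$, equality holds for some positive stable **Z**-matrix and some $q$ (Theorem 3). The maximum is still $\nu(n)$ if either one of the inequalities in (1) is imposed, although imposing both reduces it to $1$ (Corollary 1).
- The Euclidean Jordan algebras in which the P-property implies finiteness are precisely the products of copies of $\mathbb R$ with at most one spin algebra (Theorem 4).

Our starting point, the reduction of SOLCP to a scalar equation along the pencil $M-sJ$, is taken from work on the GUS case [9, 10, 11].

### 1.1. Notations

(i) We write $J:=\operatorname{diag}(1,-1,\dots,-1)$, $e:=(1,0,\dots,0)^T$ and $M_s:=M-sJ$.

(ii) For a pair $(M,q)$, define the polynomials
$$\delta(s):=\det M_s,\qquad f(s):=-\operatorname{adj}(M_s)\,q,\qquad N(s):=f(s)^TJf(s).$$
The leading term of $\delta$ is $-s^n$.

(iii) Where $\delta(s)\ne0$, define
$$\xi(s):=-M_s^{-1}q=\frac{f(s)}{\delta(s)},\qquad h(s)=h_{M,q}(s):=\xi(s)^TJ\xi(s)=\frac{N(s)}{\delta(s)^2}.$$

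(iv) Let $\kappa(M,q):=(Jq)^TM(Jq)$. Expanding $\xi(s)=s^{-1}(I-s^{-1}JM)^{-1}Jq$ gives, as $|s|\to\infty$,
$$\xi(s)=\frac{Jq}{s}+O(s^{-2}),\qquad h(s)=\frac{q^TJq}{s^2}+\frac{2\kappa(M,q)}{s^3}+O(s^{-4}). \tag{2}$$
For fixed $M$ the remainders are uniform for $q$ in a bounded set. In particular, $\deg N\le 2n-2$, and the coefficient of $s^{2n-2}$ in $N$ is $q^TJq$.

### 1.2. Properties of the Jordan spin algebra

We use the following standard facts; see [1, 5].

(F1) $x^TJx>0$ if and only if $x\in\pm\operatorname{int}(\mathcal K)$, and $x^TJx=0$ if and only if $x\in\pm\partial\mathcal K$.

(F2) Nonzero vectors $x,y\in\mathcal K$ are orthogonal if and only if $x\in\partial\mathcal K$ and $y=sJx$ for some $s>0$.

(F3) Vectors $x$ and $y$ operator commute if and only if $\bar x$ and $\bar y$ are linearly dependent. Also, $x\circ Jx=(x^TJx)e$.

**Definition 2.** The matrix $M$ is a **Z**-*matrix on* $\mathcal K$ if $y^TMx\le0$ for all orthogonal $x,y\in\mathcal K$. It is *positive stable* if all its eigenvalues have positive real part.

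We need two known results.

**Theorem 1.**

(i) (Gowda, Sznajder and Tao [5]) *If $M$ has the P-property on $\mathcal K$, then $\det M>0$.*

(ii) (Gowda and Tao [6, Theorems 7 and 13]) *If $M$ is a positive stable* **Z***-matrix on $\mathcal K$, then $M^{-1}(\mathcal K)\subseteq\mathcal K$ and $M$ has the P-property on $\mathcal K$.*

## 2. Results

Call a number $s>0$ *active* for $(M,q)$ if $M_sx=-q$ for some nonzero $x\in\partial\mathcal K$. By (F2), the solutions of SOLCP$(M,q)$ are the following:

(a) $x=0$, if $q\in\mathcal K$;

(b) solutions with $y=0$; for invertible $M$ this means $x=\xi(0)$, if $\xi(0)\in\mathcal K$;

(c) the nonzero $x\in\partial\mathcal K$ with $M_sx=-q$ for some active $s$.

The first three items of the next lemma are essentially contained in [1, Lemma 1], apart from the case $s<0$ of (i).

**Lemma 1.** *Let $M$ have the P-property on $\mathcal K$, and let $q\neq0$.*

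(i) *If $s\in\mathbb R$, $u\ne0$ and $M_su=0$, then $s\,u^TJu>0$.*

(ii) *If $s>0$ and $\delta(s)=0$, then $\ker M_s$ is spanned by one vector of $\operatorname{int}(\mathcal K)$.*

(iii) *Counted with multiplicity, $\delta$ has an odd number of positive zeros.*

(iv) *$N$ is not the zero polynomial.*

(v) *If $s$ is active, then $N(s)=0$, and $s$ gives exactly one solution of type* (c).

(vi) *If $s>0$ and $\delta(s)=0$, then either $N(s)>0$ or $s$ is a multiple zero of $N$.*

**Proof.** (i) By (F3), $u$ and $Mu=sJu$ operator commute, and $u\circ Mu=s(u^TJu)e$. By the P-property this vector is not in $-\mathcal K$.

(ii) By (i), every nonzero vector of $\ker M_s$ lies in $\pm\operatorname{int}(\mathcal K)$. A subspace of dimension at least two would contain a nonzero vector with $u_0=0$.

(iii) We have $\delta(0)>0$ by Theorem 1(i), and $\delta(s)<0$ for large $s>0$.

(iv) Write $\xi=g/b$ in lowest terms. Thus $g=(g_0,\bar g)$ is a real vector polynomial, $b$ is a real polynomial, and $g$ and $b$ have no common zero. We have
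$$M_s\,g(s)=-b(s)\,q .$$
Since $q\ne0$, a zero of $g$ would be a zero of $b$, so $g$ never vanishes. By (2), $\deg b=\deg g+1$.

Suppose that $N\equiv0$. Then $g_0(s)^2=\|\bar g(s)\|^2$ for all real $s$. Hence $g_0$ has no real zero and $\deg g_0=\deg g$. It follows that $\deg g$ is even, so $b$ has odd degree and has a real zero $s_*$. The vector $u=g(s_*)$ is nonzero and satisfies $M_{s_*}u=0$ and $u^TJu=0$. This contradicts (i).

(v) If $M_sx=-q$ with $x\in\partial\mathcal K$, then $f(s)=\operatorname{adj}(M_s)M_sx=\delta(s)x$. Hence $N(s)=0$. Suppose that there are two such vectors $x\neq x'$. By (ii), after interchanging them if necessary, $x'-x\in\operatorname{int}(\mathcal K)$. Then $x'\in\operatorname{int}(\mathcal K)$, a contradiction.

(vi) Here $M_sf(s)=-\delta(s)q=0$. If $f(s)\ne0$, then $N(s)>0$ by (i). If $f(s)=0$, then $N=f^TJf$ vanishes at $s$ to order at least two. □

### 2.1. An upper bound for the number of solutions

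**Theorem 2.** *If the $n\times n$ matrix $M$ has the P-property on $\mathcal K$, then $|\mathrm{SOL}(M,q)|\le\nu(n)$ for every $q\in\mathbb R^n$.*

**Proof.** If $q=0$, then (F2), (F3) and the P-property show that $x=0$ is the only solution. Let $q\ne0$, so that $N\not\equiv0$. Define four integers:

- $m$ is the number of active values;
- $Z$ is the number of positive zeros of $N$, counted with multiplicity;
- $k$ is the number of true statements among "$\xi(0)\in\mathcal K$" and "$q\in\mathcal K$";
- $\ell$ is the number of true statements among "$N(0)\ge0$" and "$q^TJq\ge0$".

By Lemma 1(v) and (F1),
$$|\mathrm{SOL}(M,q)|\le m+k,\qquad m\le Z,\qquad k\le \ell .$$
We claim that
$$|\mathrm{SOL}(M,q)|\le Z+\ell-1. \tag{3}$$

Suppose not. Then $m=Z$ and $k=\ell$. The first equality says that every positive zero of $N$ is simple and active. By Lemma 1(vi), all positive zeros of $\delta$ therefore lie in
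$$U:=\{s>0:N(s)>0\}.$$
The second equality says that $N(0)\ge0$ implies $\xi(0)\in\mathcal K$, and that $q^TJq\ge0$ implies $q\in\mathcal K$.

Let $(\alpha,\beta)$ be a connected component of $U$. We check that the first coordinate $\xi_0(s)$ is positive near both ends of this interval.

- An endpoint $t\in(0,\infty)$ is a zero of $N$. Hence $t$ is active and $\delta(t)\ne0$. So $\xi(t)\in\partial\mathcal K\setminus\{0\}$ and $\xi_0(t)>0$.
- If $\alpha=0$, then $N(0)\ge0$. So $\xi(0)\in\mathcal K\setminus\{0\}$ and $\xi_0(0)>0$.
- If $\beta=\infty$, then $q^TJq\ge0$ by (2). So $q\in\mathcal K\setminus\{0\}$, and (2) gives $\xi_0(s)>0$ for large $s$.

Since $N>0$ on $(\alpha,\beta)$, the first coordinate $f_0$ has no zero there. Thus $\delta=f_0/\xi_0$ has the same sign near the two ends, and it has an even number of zeros in $(\alpha,\beta)$, counted with multiplicity. Summing over the components of $U$ contradicts Lemma 1(iii). This proves (3).

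As $Z\le2n-2$ and $\ell\le2$, we obtain the bound $2n-1$.

Now let $n$ be even. By (3), it suffices to show that $Z+\ell\le2n-2$. Since $\delta(0)>0$ and $\delta(s)\to-\infty$ as $s\to-\infty$, there is $\rho<0$ with $\delta(\rho)=0$. If $f(\rho)=0$, then $\rho$ is a multiple zero of $N$. In that case $Z\le2n-4$, and we are done.

Otherwise $f(\rho)$ is a nonzero vector of $\ker M_\rho$, and $N(\rho)<0$ by Lemma 1(i). If $N(0)\ge0$, then $N$ has a zero in $(\rho,0]$. If $q^TJq\ge0$, then either $\deg N<2n-2$ or $N$ has a zero in $(-\infty,\rho)$. Each of the $\ell$ true statements thus lowers the bound $2n-2$ on $Z$ by one. Hence $Z\le2n-2-\ell$. □

### 2.2. Z-transformations

We now show that Theorem 2 is sharp. The construction starts in dimension three, and adds two dimensions and four solutions at each step.

**Definition 3.** A pair $(M,q)$ of order $n$ is *admissible* if:

(A1) $M$ is positive stable and $42J-JM-M^TJ$ is positive semidefinite;

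(A2) $q\in\partial\mathcal K$ and $\kappa(M,q)<0$;

(A3) $N$ has $2n-3$ distinct positive zeros.

Condition (A1) gives $x^TJMx\le0$ on $\partial\mathcal K$, so $M$ is a **Z**-matrix by (F2). By Theorem 1(ii), it has the P-property.

By (A2) and (2), $N$ has degree $2n-3$ and a negative leading coefficient. The zeros in (A3) are therefore simple. So we can choose points at which $\delta\ne0$ such that
$$0<s_0<s_1<\dots<s_{2n-3},\qquad (-1)^jh(s_j)>0 . \tag{4}$$

**Example 1.** Let
$$M=\begin{bmatrix}21&69&-15\\69&115&-63\\-15&63&21\end{bmatrix},\qquad q=\begin{bmatrix}1\\1\\0\end{bmatrix}.$$
Then $42J-JM-M^TJ=\operatorname{diag}(0,188,0)$. The characteristic polynomial of $M$ is
$$t^3-157t^2+4254t-8208 .$$
Its signs at $t=0,3,100$ are $-,+,-$, so all three eigenvalues are positive. This gives (A1). Since $\kappa(M,q)=-2$, (A2) holds. Finally,
$$M_{45}\begin{bmatrix}5\\-3\\4\end{bmatrix}=-387q,\qquad M_{88}\begin{bmatrix}5\\-4\\3\end{bmatrix}=-656q,\qquad M_{129}\begin{bmatrix}17\\-15\\8\end{bmatrix}=-2991q .$$
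The three displayed vectors lie in $\partial\mathcal K$, so $45$, $88$ and $129$ are active. By Lemma 1(v), the pair is admissible.

The next lemma supplies the block that is added at each step.

**Lemma 2.** *Let $v=(1,0)^T$. There is a real $2\times2$ matrix $D$ such that $D+D^T$ is positive definite, $v^TDv<\frac12$, and*
$$\varphi(\sigma):=\frac1{\sigma^2}-\frac1{\sigma^3}-\|(D+\sigma I)^{-1}v\|^2$$
*takes nonzero values of alternating signs at five points $0<\sigma_0<\dots<\sigma_4$.*

**Proof.** For small $\alpha,\beta\ge0$, put $D=\begin{bmatrix}a&b\\c&d\end{bmatrix}$, where
$$a=\frac{1-\alpha}2,\qquad d=\frac76-a,\qquad c=\sqrt{\frac{241}{36}-\beta-d^2},\qquad b=\frac1c\Big(ad-\frac{23}6\Big).$$
At $\alpha=\beta=0$ we have $(a,b,c,d)=(\frac12,-\frac75,\frac52,\frac23)$, and $D+D^T$ is positive definite. It remains so for small $\alpha$ and $\beta$.

For all these matrices, $\pi(\sigma):=\det(D+\sigma I)=\sigma^2+\frac76\sigma+\frac{23}6$. Hence
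$$\begin{aligned}\sigma^3\pi(\sigma)^2\varphi(\sigma)&=(\sigma-1)\pi(\sigma)^2-\sigma^3\big((\sigma+d)^2+c^2\big)\\&=-\alpha\sigma^4+\beta\sigma^3-\tfrac1{36}\,(3\sigma^2-207\sigma+529).\end{aligned}$$
For $\alpha=\beta=0$, the signs at $\sigma_0=1$, $\sigma_1=3$, $\sigma_2=100$ are $-,+,-$. Keeping $\alpha=0$, fix a small $\beta>0$ that preserves these signs, and choose $\sigma_3>100$ at which the value is positive. Then fix a small $\alpha>0$ that preserves all four signs, and choose $\sigma_4>\sigma_3$ at which the value is negative. Since $\alpha>0$, we have $v^TDv=a<\frac12$. □

**Lemma 3.** *If there is an admissible pair of order $n$, then there is one of order $n+2$.*

**Proof.** Let $(M,q)$ be admissible, and put $\theta:=-2\kappa(M,q)>0$. For $\varepsilon>0$, define
$$q_\varepsilon:=q+\varepsilon e,\qquad \gamma:=q_\varepsilon^TJq_\varepsilon>0,\qquad \omega:=\theta/\gamma .$$
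As $\varepsilon\to0$, we have $\gamma\to0$ and $\omega\to\infty$. With $D$ and $v$ from Lemma 2, set
$$M':=\begin{bmatrix}M&0\\0&\omega D\end{bmatrix},\qquad q':=\begin{bmatrix}q_\varepsilon\\ \sqrt\gamma\,v\end{bmatrix}.$$
We show that $(M',q')$ is admissible for small $\varepsilon$.

The matrix $D$ is positive stable, and $\omega(D+D^T)-42I$ is positive semidefinite for large $\omega$. This gives (A1).

By the definition of $\gamma$, the vector $q'$ lies on the boundary of the Lorentz cone of $\mathbb R^{n+2}$. Moreover,
$$\kappa(M',q')=\kappa(M,q_\varepsilon)+\theta\,v^TDv\ \longrightarrow\ \theta\big(v^TDv-\tfrac12\big)<0 .$$
This gives (A2).

For (A3), observe that
$$h_{M',q'}(s)=h_{M,q_\varepsilon}(s)-\gamma\,\|(\omega D+sI)^{-1}v\|^2 .$$
Since $D+D^T$ is positive definite, $\|(\omega D+sI)^{-1}v\|\le1/s$ for $s>0$. Hence $h_{M',q'}(s_j)\to h_{M,q}(s_j)$ at each of the points (4). On the other hand, for fixed $\sigma>0$, formula (2) and the relation $\gamma\omega=\theta$ give
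$$\frac{\omega^2}{\gamma}\,h_{M',q'}(\omega\sigma)=\frac1{\sigma^2}+\frac{2\kappa(M,q_\varepsilon)}{\theta\sigma^3}+O(\omega^{-1})-\|(D+\sigma I)^{-1}v\|^2\ \longrightarrow\ \varphi(\sigma).$$

Wherever $h_{M',q'}$ is defined, it has the same sign as the polynomial $N$ of the pair $(M',q')$. For small $\varepsilon$, this polynomial therefore has $2n-3$ distinct zeros in $(s_0,s_{2n-3})$ and four in the disjoint interval $(\omega\sigma_0,\omega\sigma_4)$. The total is $2(n+2)-3$. □

**Theorem 3.** *For every $n\ge3$ there exist a positive stable* **Z***-matrix $M$ on $\mathcal K$ and a vector $q\in\operatorname{int}(\mathcal K)$ such that $|\mathrm{SOL}(M,q)|=\nu(n)$.*

**Proof.** Let $n$ be odd. By Example 1 and Lemma 3, there is an admissible pair $(M,p)$ of order $n$. Put $q=p+\varepsilon e\in\operatorname{int}(\mathcal K)$.

For small $\varepsilon>0$, the function $h_{M,q}$ still has the signs (4). In particular it is negative at $s_{2n-3}$. By (2), it is positive for large $s$. So the polynomial $N$ of $(M,q)$ has $2n-2$ distinct positive zeros, and these are necessarily simple.

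Let $s$ be one of them. By Lemma 1(vi), $\delta(s)\ne0$, so $\xi(s)$ is a nonzero vector of $\pm\partial\mathcal K$. Suppose that $z:=-\xi(s)\in\partial\mathcal K$. Then
$$Mz=sJz+q\in\operatorname{int}(\mathcal K).$$
The invertible map $M^{-1}$ sends $\mathcal K$ into $\mathcal K$ by Theorem 1(ii), and hence sends $\operatorname{int}(\mathcal K)$ into $\operatorname{int}(\mathcal K)$. Thus $z\in\operatorname{int}(\mathcal K)$, a contradiction. Therefore $\xi(s)\in\partial\mathcal K$, and $\xi(s)$ is a solution.

These $2n-2$ solutions are distinct, because $M\xi(s)+q=sJ\xi(s)$ recovers $s$ from $\xi(s)$. Together with $x=0$, they give $2n-1$ solutions.

If $n\ge4$ is even, take the pair $(M,q)$ just constructed in dimension $n-1$, and pass to $\operatorname{diag}(M,21)$ and $(q,0)$. Condition (A1) is preserved, and every solution $x$ gives a solution $(x,0)$. This yields $2(n-1)-1=2n-3$ solutions.

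In both cases Theorem 2 excludes further solutions. □

**Corollary 1.** *Let $n\ge3$, and choose either one of the two inequalities in* (1). *There exist $M$ and $q$ such that $M$ and $M^T$ have the P-property on $\mathcal K$, the chosen inequality holds on all of $\mathcal K$, and $|\mathrm{SOL}(M,q)|=\nu(n)$.*

**Proof.** Take $(M,q)$ from Theorem 3. Both $M$ and $M^T$ are positive stable **Z**-matrices, so both have the P-property. Since $M^{-1}(\mathcal K)\subseteq\mathcal K$, we have $x^TM^{-1}x\ge0$ on $\mathcal K$. This settles the case of the second inequality.

For the first, use the pair $(M^{-1},-M^{-1}q)$. The P-property passes to inverses directly from its definition. The map $x\mapsto Mx+q$ is a bijection from SOL$(M,q)$ onto SOL$(M^{-1},-M^{-1}q)$. □

In particular, the inequality for $M^{-1}$, which appears in Theorem 3 of [1] but not in the abstract of that paper, cannot be omitted.

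### 2.3. Finiteness in Euclidean Jordan algebras

Let $V$ be a Euclidean Jordan algebra with cone of squares $K$, and put $T_xy:=x\circ y$. Elements $x,y$ operator commute when $T_xT_y=T_yT_x$. The P-property of a linear map $L:V\to V$ is defined as in Definition 1. The problem LCP$(L,q)$ asks for $x\in K$ with $y:=L(x)+q\in K$ and $x\circ y=0$.

We say that $V$ is *P-finite* if LCP$(L,q)$ has finitely many solutions for every $L$ with the P-property and every $q\in V$. Two small algebras fail to be P-finite.

**Example 2.** Identify the spin algebra $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and let $V$ be the product of two copies. For $x=((t_1,z_1),(t_2,z_2))$, define
$$L(x):=\big((2t_1+t_2,\ (i-2)z_1),\ (t_1+2t_2,\ (i-2)z_2)\big).$$
If $x$ and $L(x)$ operator commute, then $z_j$ and $(i-2)z_j$ are linearly dependent over $\mathbb R$, so $z_1=z_2=0$. If also $x\circ L(x)\in-K$, then
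$$t_1(2t_1+t_2)+t_2(t_1+2t_2)\le0,$$
so $x=0$. Hence $L$ has the P-property.

Let $q=((0,-1),(0,-1))$. For $r>0$, put
$$z_1=\frac1{r+i},\qquad z_2=\frac1{r^{-1}+i},\qquad t_j=|z_j| .$$
Then $t_2=rt_1$, and
$$L(x)+q=\big((2+r)(t_1,-z_1),\ (2+r^{-1})(t_2,-z_2)\big).$$
By (F2), $x$ solves LCP$(L,q)$ for every $r>0$. So $V$ is not P-finite.

**Example 3.** Let $V=\mathcal S^3$, the algebra of real symmetric $3\times3$ matrices with $X\circ Y=\frac12(XY+YX)$. Here operator commutation is ordinary commutation. For $x,w\in\mathbb R$ and complex numbers $\zeta=\zeta_1+i\zeta_2$, $z=z_1+iz_2$, write
$$[x,w,\zeta,z]:=\begin{bmatrix}x+\zeta_1&\zeta_2&z_1\\ \zeta_2&x-\zeta_1&z_2\\ z_1&z_2&w\end{bmatrix}.$$
Conjugation by a rotation of the first two coordinates is the automorphism
$$R_t[x,w,\zeta,z]=[x,w,e^{2it}\zeta,e^{it}z].$$
For $0<\varepsilon\le\frac12$, define
$$L_\varepsilon[x,w,\zeta,z]:=[\,x/\varepsilon,\ w/\varepsilon,\ (3-8i\varepsilon)\zeta,\ (-1+i\varepsilon)z\,].$$
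This map commutes with every $R_t$.

*A circle of solutions.* The matrices
$$X_*=\begin{bmatrix}1&0&2\\0&0&0\\2&0&4\end{bmatrix},\qquad Y_*=\begin{bmatrix}4&-4\varepsilon&-2\\-4\varepsilon&1&2\varepsilon\\-2&2\varepsilon&1\end{bmatrix}$$
satisfy $X_*Y_*=0$. Both are positive semidefinite: $X_*=uu^T$ with $u=(1,0,2)^T$, and $Y_*=pp^T+\operatorname{diag}(0,1-4\varepsilon^2,0)$ with $p=(2,-2\varepsilon,-1)^T$. The matrix $Q:=Y_*-L_\varepsilon(X_*)$ has $\zeta=z=0$, so it is fixed by every $R_t$. Hence all the matrices $R_tX_*$ solve LCP$(L_\varepsilon,Q)$.

*The P-property holds for small $\varepsilon$.* Suppose not. Along a sequence $\varepsilon\to0$ there are then nonzero matrices $X=[x,w,\zeta,z]$ such that $Y=L_\varepsilon(X)$ commutes with $X$ and $XY$ is negative semidefinite. Put $y=x/\varepsilon$ and $v=w/\varepsilon$.

The $(1,2)$ entry of $XY-YX$ is $\varepsilon(|z|^2-16|\zeta|^2)$, so $|z|=4|\zeta|$. If $z=0$, then $XY=X^2/\varepsilon$, which forces $X=0$. Thus, after applying some $R_t$ and multiplying by a nonzero real number, we may assume that
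$$z=1,\qquad |\zeta|=\tfrac14,\qquad \operatorname{Re}\zeta\ge0 .$$
The $(1,3)$ and $(2,3)$ entries of $XY=YX$ combine into the complex equation
$$(v-y)(1+\varepsilon-i\varepsilon^2)=(4-7i\varepsilon)\zeta .$$
Since $v-y$ is real, it follows that $\zeta\to\frac14$ and $v-y\to1$. Also
$$0\ge\operatorname{tr}(XY)=\frac{2x^2+w^2}{\varepsilon}+\frac38-2,$$
so $x,w\to0$. Consequently,
$$X\to X_0=\begin{bmatrix}\frac14&0&1\\0&-\frac14&0\\1&0&0\end{bmatrix},\qquad Y-yI\to Y_0=\begin{bmatrix}\frac34&0&-1\\0&-\frac34&0\\-1&0&1\end{bmatrix}.$$

The eigenvalues of $X_0$ are simple. Two of them are $-\frac14$ and $\lambda:=(1+\sqrt{65})/8$. On the corresponding eigenvectors, $Y_0$ acts by $-\frac34$ and $1-\lambda$. For small $\varepsilon$, the matrix $X$ therefore has simple eigenvalues $-\frac14+o(1)$ and $\lambda+o(1)$. On their eigenvectors the commuting matrix $Y$ acts by $y-\frac34+o(1)$ and $y+1-\lambda+o(1)$. Since $XY$ is negative semidefinite,
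$$y-\tfrac34+o(1)\ \ge\ 0\ \ge\ y+1-\lambda+o(1).$$
This gives $\lambda\ge\frac74$, which is false. Hence $L_\varepsilon$ has the P-property for small $\varepsilon$, and $\mathcal S^3$ is not P-finite.

The next lemma carries these examples to larger algebras.

**Lemma 4.** *Suppose that the Euclidean Jordan algebra $W$ is not P-finite. Then a Euclidean Jordan algebra $V$ is not P-finite in either of the following cases:*

(i) *$V=W\times W'$ for some Euclidean Jordan algebra $W'$;*

(ii) *$W$ is the fixed subalgebra of an automorphism $\phi$ of $V$ with $\phi^2=I$.*

**Proof.** Choose $L_0$ with the P-property on $W$ and $q\in W$ such that LCP$(L_0,q)$ has infinitely many solutions. In case (ii), let $W'$ be the $(-1)$-eigenspace of $\phi$. In both cases $V=W\oplus W'$, and we define
$$L(a+b):=L_0(a)+b\qquad(a\in W,\ b\in W').$$
The cone of $W$ is $K\cap W$, so every solution of LCP$(L_0,q)$ solves LCP$(L,q)$. It remains to show that $L$ has the P-property. In case (i), this is checked in each factor separately.

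In case (ii), suppose that $x=a+b$ and $y=L_0(a)+b$ operator commute and that $x\circ y\in-K$. The same holds for $\phi x=a-b$ and $\phi y=L_0(a)-b$. Averaging the two commutators, and then the two products, gives
$$T_aT_{L_0(a)}=T_{L_0(a)}T_a,\qquad a\circ L_0(a)+b\circ b\in-K .$$
Since $b\circ b\in K$, we get $a\circ L_0(a)\in-K$. Hence $a=0$. Then $b\circ b\in K\cap(-K)$, so $b=0$. □

**Theorem 4.** *For a Euclidean Jordan algebra $V$, the following are equivalent:*

(A) *For every $L$ with the P-property and every $q\in V$, the problem* LCP$(L,q)$ *has finitely many solutions.*

(B) *For some $m\ge0$, the algebra $V$ is isomorphic to $\mathbb R^m$ (with the componentwise product), or to the product of $\mathbb R^m$ with one Jordan spin algebra.*

**Proof.** We first prove (B) ⟹ (A). For $V=\mathbb R^m$ the solution is unique [2]. Otherwise write the elements of $V$ as $(x,u)$, where $x$ lies in a spin algebra of dimension $n$ and $u\in\mathbb R^m$. Use the index $0$ for the spin block of $L$, and fix $\alpha\subseteq\{1,\dots,m\}$.

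The block $L_{\alpha\alpha}$ is invertible. Indeed, suppose that $u$ is supported on $\alpha$ and $L_{\alpha\alpha}u_\alpha=0$. Then $(0,u)$ operator commutes with its image, and their product is zero. So $u=0$.

Define
$$M^\alpha:=L_{00}-L_{0\alpha}L_{\alpha\alpha}^{-1}L_{\alpha0},\qquad q^\alpha:=q_0-L_{0\alpha}L_{\alpha\alpha}^{-1}q_\alpha ,$$
where $q_0$ is the spin component of $q$. Suppose that $x$ and $M^\alpha x$ operator commute and $x\circ M^\alpha x\in-\mathcal K$. Let $u$ be supported on $\alpha$, with $u_\alpha=-L_{\alpha\alpha}^{-1}L_{\alpha0}x$. Then $(x,u)$ operator commutes with its image, and their product is $(x\circ M^\alpha x,0)\in-K$. Hence $x=0$, and $M^\alpha$ has the P-property.

Now let $(x,u)$ be a solution of LCP$(L,q)$ in which $u$ has support $\alpha$. Then $u_\alpha=-L_{\alpha\alpha}^{-1}(L_{\alpha0}x+q_\alpha)$ and $x\in\mathrm{SOL}(M^\alpha,q^\alpha)$. By Theorem 2, there are at most $2^m\nu(n)$ solutions in all.

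We next prove (A) ⟹ (B). By the classification in [3, Chapter V], $V$ is a product of simple algebras. Each factor is $\mathbb R$, a spin algebra of dimension at least three, or an algebra $\mathrm{Herm}_r(\mathbb F)$ of Hermitian matrices with $r\ge3$. Here $\mathbb F$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$, or else $\mathbb F=\mathbb O$ and $r=3$. If (B) fails, then $V$ has two spin factors or a factor $\mathrm{Herm}_r(\mathbb F)$. By Lemma 4(i), it suffices to show that a product of two spin algebras, and each $\mathrm{Herm}_r(\mathbb F)$, fails to be P-finite.

The spin algebra $\mathbb R^n$ is the fixed subalgebra of the spin algebra $\mathbb R^{n+1}$ under a sign change of the last coordinate. Starting from Example 2 and applying Lemma 4(ii) to one factor at a time, we find that no product of two spin algebras is P-finite.

By Example 3, $\mathcal S^3$ is not P-finite. For $r>3$, the algebra $\mathcal S^3\times\mathcal S^{r-3}$ is the fixed subalgebra of $\mathcal S^r$ under conjugation by $\operatorname{diag}(I_3,-I_{r-3})$. By both parts of Lemma 4, $\mathcal S^r=\mathrm{Herm}_r(\mathbb R)$ is not P-finite. Finally, $\mathbb C$, $\mathbb H$ and $\mathbb O$ have automorphisms of order two whose fixed subalgebras are $\mathbb R$, $\mathbb C$ and $\mathbb H$, respectively. Applying these entrywise and using Lemma 4(ii) covers the remaining Hermitian algebras. □
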